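# A Polynomial Sample Gap Between Weight Noise and Hessian-Trace Regularization for Quadratic Networks on Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight noise is commonly analyzed by replacing it with a penalty on the trace of the Hessian, and label-invariant Hessian regularization (LIHR) is designed on this principle. In this paper, we show that the replacement can cost a polynomial factor in samples. We study addition modulo a large prime $p$ with two-layer quadratic networks, centered one-hot encodings, and the squared loss. Each of $n$ random examples is interpolated with one random label-invariant transformation of itself.

First, suppose the width is at least $8p$ and $p\log^2p\le n=o(p^{4/3})$. For every fixed interpolation scale and every penalty strength, global minimizers of the loss plus its Gauss–Newton trace have test loss asymptotically no better than the zero predictor. The same holds for the zero-loss networks of least Hessian trace. Without interpolation, the exponent $4/3$ is the exact threshold for the test correlation of these flattest networks.

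Second, with noise of order $p^{-1/3}$ and width at least a large multiple of $p$, every global minimizer of the exact noise objective learns the task from $p\log^5p$ examples. Here the prediction is averaged over the noise, and the error can be made any small constant. This sample size is optimal up to logarithms.

## 1 Introduction

Zhang, Zhang, Liu, and Ré [17] mitigate grokking by interpolating each input with a label-invariant transformation of itself and perturbing the weights with Gaussian noise. Their explanation is a second-order Taylor expansion, in which the noise penalizes the Hessian trace at the interpolated inputs. They support the method with experiments and a PAC-Bayes bound, and leave further theory for it open.

This raises two questions. How few examples can the noise objective learn from? And can regularizing the trace do equally well? We answer both for global minimizers in the standard solvable model of grokking, a two-layer quadratic network trained on $a+b \pmod p$ [6, 9, 10].

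The answers differ by a factor of $p^{1/3}$, up to logarithms. Below $p^{4/3}$ examples, a network that memorizes each class separately is flatter than every network with good test loss. The exact noise objective contains additional quadratic terms that resemble weight decay. Weight decay alone also fails in this range, but together the two kinds of terms make memorization expensive from nearly $p$ examples onward.

For comparison, Mohamadi et al. [9] prove that $\tilde O(p^{5/3})$ examples suffice for this architecture under an $\ell_\infty$ margin condition. Huang and Li [8] obtain $\tilde O(p)$ for sine networks of constant width, while their width-independent bound needs about $p^2$. Our bound is nearly linear at arbitrarily large widths.

We make three contributions in the setting above:

1. A lower bound of order $p^{4/3}$ for trace regularization under the squared test loss, which holds with label-invariant interpolation.
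2. A matching threshold for the test correlation of the flattest zero-loss networks, when inputs are not interpolated.
3. A sample complexity of $\tilde\Theta(p)$ for the exact noise objective at a suitable noise level.

## 2 Our Approach

### 2.1 Problem Setup

Let $p\to\infty$ through the primes. For $c\in\mathbb Z_p$, let $y_c=e_c-\mathbf 1/p$. The input $x_{a,b}=(y_a,y_b)$ has target $y=y_{a+b}$. Fix $\alpha\in[0,1]$. A training example is
$$\tilde x=(1-\alpha)\,x_{a,b}+\alpha\,x_{a+k,\,b-k},$$
with $(a,b,k)$ uniform in $\mathbb Z_p^3$. We draw $n$ independent examples. We write $\mathbb E_n$ for their average and $\mathbb E$ for the expectation. For $\alpha\in\{0,1\}$, this is an ordinary random sample of the addition table.

The network and its training loss are
$$f_W(x)=\sum_{j=1}^m w_j\langle\theta_j,x\rangle^2,\qquad L_n(W)=\mathbb E_n|f_W(\tilde x)-y|^2,$$
where $w_j\in\mathbb R^p$ and $\theta_j=(u_j,v_j)\in\mathbb R^{2p}$. Since inputs are centered, we may take every $u_j$ and $v_j$ to have mean zero. We compare
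$$J_\sigma(W)=\mathbb E_{U\sim\mathcal N(0,\sigma^2\mathrm{Id})}L_n(W+U)\qquad\text{and}\qquad H(W)=\mathbb E_n|\nabla_Wf_W(\tilde x)|_F^2 .$$

The first is the LIHR-Rand objective with one sampled transformation per example. The network it trains is the noise average
$$\bar f_W(x)=\mathbb E_Uf_{W+U}(x)=f_W(x)+\sigma^2|x|^2\textstyle\sum_jw_j,$$
which on test inputs is $f_W$ plus an output bias.

The second is the Gauss–Newton part of the trace. At zero loss, $2H$ equals the label-invariant Hessian trace of [17] on the sample. Elsewhere the full trace has a residual term that can be unbounded below, so $L_n+\mu H$ is the standard second-order surrogate for $J_\sigma$ [1, 11].

### 2.2 Measuring Generalization

Put $\beta=\alpha(1-\alpha)$, $q=1-2\beta$, and $t_*=q/(q^2+2\beta^2)\in[1,3/2]$. Interpolation rescales the best fit by $t_*$, which equals one for $\alpha\in\{0,1\}$. On clean test inputs, define
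$$\operatorname{err}(f)=\mathbb E|f(x_{a,b})/t_*-y|^2,\qquad \operatorname{cor}(f)=\mathbb E\langle f(x_{a,b}),y\rangle .$$
The zero predictor has error $1-1/p$, and $\operatorname{err}\ge1-1/p-2|\operatorname{cor}|$. An output bias does not change $\operatorname{cor}$. The misclassification rate is at most $2\operatorname{err}$.

### 2.3 What the Noise Adds to the Trace

Let $\|\cdot\|_\gamma$ be the $L^\gamma$ norm for the uniform distribution on $\mathbb Z_p$, with $\|\cdot\|=\|\cdot\|_2$ and $\|\theta\|_\gamma^\gamma=\|u\|_\gamma^\gamma+\|v\|_\gamma^\gamma$. Write $z=\langle\theta,\tilde x\rangle$ and
$$\nu=|\tilde x|^2=2(q-1/p)+4\beta\,1_{k=0}.$$
Differentiating gives
$$H(W)=p\sum_j\mathbb E_n\big[z_j^4+4\nu\|w_j\|^2z_j^2\big].\tag{1}$$

For the noise objective, write the weights as $\sigma w_j,\sigma\theta_j$ and put $\lambda=p\sigma^3$. If $g\sim\mathcal N(0,\nu)$, then $(z+g)^2$ has mean $z^2+\nu$ and second moment $z^4+6\nu z^2+3\nu^2$. Neurons receive independent noise. Hence, up to an additive constant,
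$$J_\sigma=\mathbb E_n|\bar f-y|^2+\lambda\sigma^3\sum_jP_n(w_j,\theta_j),\qquad \bar f=\sigma^3\sum_jw_j(z_j^2+\nu),\tag{2}$$
$$P_n(w,\theta)=\mathbb E_n\big[z^4+4\nu\|w\|^2z^2+6\nu z^2+2\nu^2\|w\|^2\big].$$
The first two terms of $P_n$ contribute $\sigma^2H$. The Taylor expansion discards the last two.

Here is the heuristic behind our results. After balancing the layers, the trace charges a neuron according to $\|w\|\|\theta\|\|\theta\|_4$. The noise charges according to $\|w\|\|\theta\|_4^2$, which is larger for sparse neurons. In both measures, a Fourier solution has total cost of order one. A memorizer uses about $p$ neurons, each with $\|w\|\approx p^{-1/2}$ and supported on a fraction $\rho=n/p^2$ of the tokens. Its total costs are $\sqrt p\,\rho^{3/4}$ and $\sqrt p\,\rho^{1/2}$. These reach one at $n=p^{4/3}$ and $n=p$, respectively.

## 3 A Lower Bound for Hessian Regularization

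Let $H_{\min}=\inf\{H(W):L_n(W)=0\}$, and call $W$ *flat* if $H(W)\le2H_{\min}$. Flat networks include the zero-loss networks of least Hessian trace. They also include every global minimizer of $L_n+\mu H$ for every $\mu>0$, as one sees by comparing with zero-loss networks.

**Theorem 3.1.** *Fix $\alpha\in[0,1]$ and let $m\ge8p$. Each statement holds with probability $1-o(1)$.*

*(a) If $p\log^2p\le n=o(p^{4/3})$, then zero loss is attainable, and every flat $W$ satisfies*
$$|\operatorname{cor}(f_W)|\le C_\alpha\,n^{3/4}/p,\qquad\text{hence}\qquad\operatorname{err}(f_W)\ge1-o(1).$$

*(b) If $\alpha\in\{0,1\}$ and $n\ge p^{4/3}\log^6p$, then every flat $W$ with zero loss satisfies $\operatorname{cor}(f_W)=1-o(1)$.*

Part (a) concerns the squared loss and does not bound classification accuracy. Part (b) shows that the correlation bound in (a) cannot be extended past the exponent $4/3$. It does not bound the full test loss.

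The proof is in Appendix A.2. There we also show that weight decay alone fails in the range of part (a).

## 4 Generalization Guarantees for Noise Injection

**Theorem 4.1.** *There are absolute constants $C,\lambda_0>0$ with the following property. Fix $\alpha\in[0,1]$ and $\lambda\in(0,\lambda_0]$. Let*
$$\sigma=(\lambda/p)^{1/3},\qquad m\ge Cp/\lambda,\qquad n\ge p\log^5p .$$
*With probability $1-o(1)$, the objective $J_\sigma$ has a global minimizer, and every global minimizer satisfies*
$$\operatorname{err}(\bar f_W)\le C\sqrt\lambda .$$
*Conversely, for any $\sigma>0$, $m$, and $n$, every global minimizer has $\operatorname{err}(\bar f_W)\ge1-(n+1)/p$.*

For $p\log^5p\le n=o(p^{4/3})$, the two theorems apply to the same network and the same data. Noise injection succeeds there, and no choice of trace penalty does.

Theorem 4.1 also holds when the objective averages over all $p$ transformations of each example, as in [17] (Remark A.5). Thus the full orbits save at most a polylogarithmic factor in labeled examples over $\alpha=0$.

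The proof, in Appendices A.3 and A.4, has three steps.

1. We show that the most efficient neuron is smooth. This lets $O(p/\lambda)$ copies of it approximate the target closely.
2. We deduce that the neurons of a minimizer are nearly efficient on average. Such neurons are close to functions with a small Fourier $\ell_1$ norm, and those generalize.
3. We control the remainders through a spectral bound on the output layer, which follows from its optimality.

## 5 Related Work

**Modular addition.** Gromov [6] constructs Fourier solutions. Morwani et al. [10] characterize maximum-margin networks on the full table by reducing to a single neuron, and we use that reduction as well. Comparing the costs of memorizing and generalizing circuits is due to Varma et al. [15]. Tian [14] shows that $O(p\log p)$ examples preserve the local maxima of a single-neuron energy; Theorem 4.1 instead controls all global minimizers of the whole network. An $\Omega(p)$ bound for label-equivariant learners appears in [8], and the converse in Theorem 4.1 is an instance of that phenomenon.

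**Flatness and weight noise.** Flat minima provably recover low-rank matrices [3, 5]. In the other direction, Wen, Li, and Ma [16] construct flattest networks that memorize. Harwani [7] builds memorizing and generalizing ReLU networks for XOR with equal trace, and observes in grokking experiments that sharpness minimization needs weight decay. Theorem 3.1(a) is stronger in kind: it shows that *all* flat networks fail, over an explicit range of sample sizes.

Orvieto et al. [11] prove that noise and the Gauss–Newton penalty are asymptotically equivalent as $\sigma\to0$ for a fixed model. They also identify higher-order variance terms in wide networks. Dauphin et al. [2] study the residual part of the Hessian. We know of no earlier sample-complexity separation between weight noise and its trace surrogate.

**Techniques.** Our sampling lemma adapts the discrepancy method of Kahn and Szemerédi [4]. Smoothing over Bohr sets is standard in additive combinatorics [13]. As in [9], we use the optimistic rates of Srebro, Sridharan, and Tewari [12].

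## 6 Conclusion

For quadratic networks on modular addition, the LIHR objective reaches a nearly optimal sample size, while the trace penalty that motivates it is polynomially worse in squared test loss. Our results concern global minimizers, and they do not bound training time. Two questions remain open. Do the flattest networks have small test loss just above $p^{4/3}$? And does the gap persist for cross-entropy or for transformers?

## A Complete Proofs

Unsubscripted constants are absolute. Terms $o(1)$ may depend on $\alpha$ and $\lambda$, but they are uniform over weights and widths. Let $\omega=e^{2\pi i/p}$ and $\hat u_s=\mathbb E_a\,u_a\omega^{-sa}$ for $|s|<p/2$. Let $(u*v)_c=\mathbb E_a\,u_av_{c-a}$, and define
$$\Lambda(w,\theta)=\mathbb E\,u_av_bw_{a+b}=\sum_s\hat u_s\hat v_s\overline{\hat w_s}.$$
Then $2|\Lambda|\le\|w\|\|\theta\|^2$ and $\operatorname{cor}(f_W)=2\sum_j\Lambda(w_j,\theta_j)$.

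### A.1 Moments and Sampling

We have $z=(1-\alpha)(u_a+v_b)+\alpha(u_{a+k}+v_{b-k})$. Any three of the four *input forms* $a,b,a+k,b-k$ are independent. Put $\chi=(1-\alpha)^4+\alpha^4\in[1/8,q^2]$. Expanding gives $\mathbb Ez^2=q\|\theta\|^2$ and
$$\mathbb Ez^4=3q^2\|\theta\|^4+\chi\big(\|\theta\|_4^4-3\|u\|^4-3\|v\|^4\big)+24\beta^2\|u*v\|^2\asymp\|\theta\|_4^4.\tag{3}$$
We call the input forms, together with $a+b$, $a+b\pm k$, and $k$, the *forms*. They are uniform and pairwise independent.

**Lemma A.1.** *Let $n\ge p\log^2p$ and $\eta=(p\log p)/n$. With probability at least $1-p^{-10}$, the following hold for all functions $\phi_i$ on $\mathbb Z_p$ and all forms $\ell_i$. Write $D=|(\mathbb E_n-\mathbb E)\prod_i\phi_i(\ell_i)|$.*

1. *$D\le C\eta^{1/8}\prod_i\|\phi_i\|_{\gamma_i}$ for $(\gamma_i)=(2,2)$, $(4,4,2)$, or $(4,4,4,4)$. Forms may repeat.*
2. *$D\le C\eta^{1/2}\log^2p\,\|\phi_1\|\|\phi_2\|$ for two factors.*
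3. *$D\le C(\eta^{1/2}+\eta^{3/4}p^{1/4})\log^3p\,\|\phi_1\|_4\|\phi_2\|\|\phi_3\|$ for three distinct forms.*

*Proof.* First take indicators of $d\le4$ sets with densities at most $\rho_1\le\dots\le\rho_d$, where each $\rho_i\ge1/p$. Let $\pi$ and $\pi_n$ be the true and empirical probabilities of the resulting event. There are $p^{O(p\rho_d)}$ choices of sets. Bernstein's inequality and a union bound give, simultaneously for all of them,
$$|\pi_n-\pi|\le C\big(\sqrt{\pi\eta\rho_d}+\eta\rho_d\big).\tag{4}$$
The case $d=1$ shows that each form takes each value with frequency at most $2/p$. Hence $\pi,\pi_n\le2\rho_1$, and
$$|\pi_n-\pi|\le C\rho_1\min\{1,(\eta\rho_d/\rho_1)^{1/2}\}.\tag{5}$$
For $d=2$, this is at most $C\sqrt{\eta\rho_1\rho_2}$. For the exponents in item 1, assigned to the sets in any order, it is at most
$$C\eta^{1/8}(\rho_1/\rho_d)^{1/8}\rho_1^{3/4}\rho_d^{1/4}\le C\eta^{1/8}(\rho_1/\rho_d)^{1/8}\prod_i\rho_i^{1/\gamma_i}.$$

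For three distinct forms, $\pi\le\rho_1\rho_2$. If $\rho_1\rho_2\ge\eta\rho_3$, then (4) is at most $C\sqrt{\eta\rho_1\rho_2\rho_3}$. Otherwise $\rho_1\rho_2\le\sqrt{\eta\rho_1\rho_2\rho_3}$, and (4) for the two smaller sets gives $\pi_n\le C\rho_1\rho_2+C\min\{\rho_1,\eta\rho_2\}$. In both cases,
$$|\pi_n-\pi|\le C\sqrt{\eta\rho_1\rho_2\rho_3}+C\rho_1^{1/4}(\eta\rho_2)^{3/4}\le C(\eta^{1/2}+\eta^{3/4}p^{1/4})\rho_1^{1/2}\rho_2^{1/2}\rho_3^{1/4}.$$
Moving the exponent $1/4$ to another set only increases the right side.

For a general $\phi$, sort its entries by decreasing magnitude, and let layer $j$ consist of the ranks in $[2^j,2^{j+1})$. Let $M_j$ be the largest magnitude in that layer. Then $\sum_jM_j^\gamma2^j/p\le2\|\phi\|_\gamma^\gamma$. Each layer is $M_j$ times a difference of two averages of indicators, so the bounds above apply to it.

Summing over the $O(\log p)$ layers of each function proves items 2 and 3. For item 1, fix the differences between the layer indices and apply Hölder's inequality. Then sum over these differences, using the decay factor $2^{-(\max j-\min j)/8}$. ∎

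By (5), the event $\{k=0,\ell=c\}$ has frequency $o(1/p)$ for every input form $\ell$ and every $c$. Combining this with item 1 and (3), we get
$$\mathbb E_nX=(1+o(1))\,\mathbb EX\qquad\text{for }X\in\{z^2,\ \nu z^2,\ z^4,\ \nu^2\},\tag{6}$$
uniformly in $\theta$. We work on this event below.

### A.2 Proof of Theorem 3.1

Define $S_j=\|w_j\|\|\theta_j\|\|\theta_j\|_4$ and $S(W)=\sum_jS_j$. Note that $|\operatorname{cor}(f_W)|\le CS(W)$.

**Step 1: comparison.** By (1) and (6),
$$H(W)\asymp p\sum_j\big(\|\theta_j\|_4^4+\|w_j\|^2\|\theta_j\|^2\big).$$
By the AM–GM inequality, summand $j$ is at least $cS_j^{4/3}$. A rescaling $(w_j/s^2,s\theta_j)$ preserves the output and makes the summand at most $2S_j^{4/3}$. Hölder's inequality therefore gives $H(W)\ge cpm^{-1/3}S(W)^{4/3}$.

Now let $W'$ be a zero-loss network with at most $m/2$ neurons. Split its neuron $j$ into $\lceil mS_j/(2S(W'))\rceil$ equal parts and rescale each part. This uses at most $m$ neurons, and shows that $H_{\min}\le Cpm^{-1/3}S(W')^{4/3}$. Consequently,
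$$S(W)\le CS(W')\qquad\text{for every flat }W.\tag{7}$$

**Step 2: a memorizer.** Assume $n=o(p^{4/3})$. Before centering, the two blocks of example $i$ have supports $A_i$ and $B_i$, each of size at most two. Call $A_i\times B_i$ its *footprint*. The *weight* of a cell in the footprint is the product of the two corresponding coordinates.

With probability $1-o(1)$, every example has a *private* cell, which lies in no other footprint. For $\alpha\in\{0,1\}$, this holds after deleting repeated inputs. For $0<\alpha<1$, a given cell lies in a given footprint with probability at most $4/p^2$. If $k_i\ne0$, consider the cells $(a_i,b_i)$ and $(a_i+k_i,b_i-k_i)$. Two different other examples cover them with probability $O(n^2/p^4)$. A single other example covers both only if the footprints coincide, which has probability $O(n/p^3)$. The event that $k_i=0$ and its one cell is covered also has probability $O(n/p^3)$. The sum over $i$ is $O(n^3/p^4+n^2/p^3)=o(1)$.

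Call $i$ *bad* if $A_i\times B_j$ meets some footprint for some $j\ne i$ with the same label. Given equal labels, this happens for a fixed $j$ with probability at most $16n/p^2+8/p$. The second term accounts for the footprints of $i$ and $j$ themselves. The expected number of bad examples is thus $O(n^3/p^3)=o(p)$.

Put each bad example in its own group, and group the others by label. With probability $1-o(1)$ there are at most $2p$ groups, each of size $g\le2n/p$.

Fix a group with label $c$, and let its private cells be $(r_i,s_i)$ with weights $\pi_i\ge c_\alpha>0$. For $i\ne j$, the cell $(r_i,s_j)$ lies in no footprint. In particular, the rows $r_i$ are distinct, and so are the columns $s_i$.

Each row or column contains $O(n/p)$ footprint cells, and $gn/p=o(p)$. So we can choose $g$ distinct rows $r_i'$ such that no $(r_i',s_j)$ lies in a footprint. We can then choose $g$ distinct columns $s_j'$ such that no $(r_i,s_j')$ or $(r_i',s_j')$ does. Define the mean-zero vectors
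$$u=\sum_i(e_{r_i}-e_{r_i'}),\qquad v=\sum_i(e_{s_i}-e_{s_i'})/\pi_i .$$
Split $z=z_u+z_v$ according to the two input blocks. The two neurons $(\pm y_c/4,\,u,\,\pm v)$ together output $y_cz_uz_v$. This equals $y_c$ on the group and zero on every other training input.

Doing this for all groups gives a zero-loss network $W'$ with at most $4p$ neurons, and
$$S(W')\le C_\alpha p^{-1/2}\sum_{\text{groups}}(g/p)^{3/4}\le C_\alpha n^{3/4}/p$$
by Hölder's inequality. Part (a) now follows from (7).

**Step 3: above the threshold.** The cases $\alpha=0$ and $\alpha=1$ have the same distribution, so take $\alpha=0$. We have
$$y_{a+b}(c)=\frac2p\sum_{s=1}^{(p-1)/2}\cos\frac{2\pi s(a+b-c)}p .$$
Each cosine is a sum of four products of sinusoids in $a$, $b$, and $c$, and each product takes two neurons. This gives a zero-loss network with fewer than $4p$ neurons and $S=O(1)$. By (7), every flat $W$ has $S(W)=O(1)$.

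Put $\epsilon=\eta^{1/2}\log^2p$. For $w\in\mathbb R^p$, let $A_w=h(a)+h'(b)$ be the empirical least-squares additive fit to $\langle w,y\rangle$, where $h'$ has mean zero. Items 1 and 2 of Lemma A.1 give
$$c(\|h\|+\|h'\|)^2\le\mathbb E_nA_w^2=\mathbb E_nA_w\langle w,y\rangle\le C\epsilon\|w\|(\|h\|+\|h'\|).$$
So $\|h\|+\|h'\|\le C\epsilon\|w\|$. By linearity, $A_w=\langle A,w\rangle$ for a vector-valued function $A$. Taking $w=e_c$ and summing over $c$ gives $\mathbb E_n|A|^2\le C\epsilon^2=o(1)$.

The function $u_a^2+v_b^2$ is additive. Hence, for each neuron,
$$\mathbb E_n\langle y-A,w\rangle z^2=2\,\mathbb E_n\langle y,w\rangle u_av_b-2\,\mathbb E_nA_wu_av_b .$$
By item 3, the first term is $2\Lambda+o(1)S_j$. For the second, $v$ has mean zero, so item 2 gives
$$|\mathbb E_nh(a)u_av_b|\le C\epsilon\|h\|\|u\|_\infty\|v\|\le C\epsilon^2p^{1/4}S_j=o(1)S_j .$$
The same bound holds for $h'$. Summing over neurons gives $\mathbb E_n\langle y-A,f_W\rangle=\operatorname{cor}(f_W)+o(1)$. At zero loss, the left side is $1-o(1)$. This proves (b). ∎

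**Weight decay alone.** After rescaling its neurons, the memorizer has squared norm $O_\alpha(\sum g^{2/3})=o(p^{4/3})$. Every minimizer of $L_n+\mu|W|^2$ has squared norm no larger than this. Only $o(p)$ of its neurons can have squared norm above $p^{1/3}$. Project the outputs onto the orthogonal complement of their output weights. The projected target keeps mean squared norm $1-o(1)$. The remaining neurons have total correlation at most $Cp^{-3/2}p^{1/6}|W|^2=o(1)$ with it. Hence $\operatorname{err}\ge1-o(1)$.

### A.3 Efficient Neurons

From now on we use the scaling of (2). Let $P$ be the expectation of $P_n$, and write $N=\|\theta\|^2$ and $K=\mathbb Ez^4$. Then
$$P=K+(4\|w\|^2+6)\zeta_1N+\zeta_2\|w\|^2,\qquad\zeta_1=2q^2+o(1),\quad\zeta_2=8q^2+o(1).$$
By (6), $P_n=(1+o(1))P$. Also $\|w\|\|\theta\|_4^2\le CP$. Define
$$\kappa=\sup\Lambda/P,\qquad\delta=P-\Lambda/\kappa\ge0 .$$
We call $\delta$ the *deficit* of a neuron.

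**Lemma A.2.** *We have $\kappa\asymp1$. There is a neuron with $\delta=0$ and $\|w\|,\|\theta\|\asymp1$ whose vectors have mean zero and satisfy $|\hat u_s|,|\hat v_s|,|\hat w_s|\le C|s|^{-11}$.*

*Proof.* A neuron made of cosines shows that $\kappa\ge c$. The formula for $P$ gives
$$\Lambda/P\le C\min\{\|w\|,\|w\|^{-1},\|\theta\|,\|\theta\|^{-1}\}.$$
So a maximizer exists and has norms of order one. Its $w$ is a positive multiple of $u*v$. Put $F=\|u*v\|$. Optimizing over $\|w\|$ gives
$$\kappa^2=\frac{F^2}{4(4\zeta_1N+\zeta_2)(K+6\zeta_1N)}.\tag{8}$$

*One frequency dominates.* For $s>0$, let $\varepsilon_s=4|\hat u_s\hat v_s|/N$, and let $\varrho=\sum\varepsilon_s^2=8F^2/N^2$. By Cauchy–Schwarz, $\sum\varepsilon_s\le2\|u\|\|v\|/N\le1$. In particular, $\|u\|^4+\|v\|^4\le N^2(1-\varrho/2)$. So (3) gives
$$K\ge N^2(3q^2-2\chi+\chi\varrho+3\beta^2\varrho).$$

The competitor $u_a=v_a=\sqrt N\cos(2\pi a/p)$ has the same $N$, has $\varrho=1$, and has fourth moment
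$$K_0=N^2(3q^2-\tfrac34\chi+3\beta^2)\le4q^2N^2 .$$
Optimality in (8) forces $K\le\varrho K_0$. This gives $\varrho(3q^2-\frac74\chi)\ge3q^2-2\chi$, and hence $\varrho\ge4/5$.

Dilating the indices of all three vectors preserves $P$ and $\Lambda$. We may therefore assume that $\varepsilon_1\ge4/5$, and then $\varepsilon_s\le1/5$ for $s>1$.

*The quadratic part is large.* Let $Q=(4\|w\|^2+6)\zeta_1N$. Stationarity of $\delta$ under scaling $\theta$ gives $P=Q+2K$, so $K=\zeta_2\|w\|^2$. Stationarity under scaling $w$ then gives $\|w\|^2=3/2$. Thus $K=12q^2+o(1)$, and $K\le4q^2N^2$ implies $N\ge1.7$. It follows that $Q=12\zeta_1N\ge2K$, that is, $Q\ge P/2$.

*One derivative.* The label-invariant shift $\theta'=(u_{\cdot+1},v_{\cdot-1})$ also has $\delta(w,\theta')=0$. Let $d=(\theta-\theta')/2$. Since $K$ is convex and the other terms are quadratic in $\theta$,
$$0\le\delta\big(w,\tfrac{\theta+\theta'}2\big)\le\Lambda(w,d)/\kappa-Q\|d\|^2/N .$$
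Write $|\hat d_s|^2=\sin^2(\pi s/p)(|\hat u_s|^2+|\hat v_s|^2)$. Since $|\hat w_s|/\kappa=2P\varepsilon_{|s|}/(\varrho N)$, we obtain
$$\tfrac12\|d\|^2\le\sum_{s\ne0}\frac{\varepsilon_{|s|}}\varrho|\hat d_s|^2\le\tfrac14\|d\|^2+\tfrac52|\hat d_1|^2 .$$
Therefore $\sum_ss^2(|\hat u_s|^2+|\hat v_s|^2)\le C$.

*Higher derivatives.* By (3), stationarity in $u$ among mean-zero vectors reads
$$4\chi u_a^3+D_1u_a=D_2g_a+D_3,\qquad\hat g_s=\hat u_s|\hat v_s|^2 .$$
Here $D_1=12(q^2N-\chi\|u\|^2)+2Q/N\asymp1$, and $D_2,D_3=O(1)$. Thus $u=\Phi(g)$, where $\Phi$ has derivatives of each order bounded on bounded sets, uniformly in $p$.

The previous step gives $\sum|s|^3|\hat g_s|\le C$. So $g$, and hence $u$, is the restriction of a function on the circle with bounded $C^3$ norm. Taking three finite differences gives $|\hat u_s|\le C|s|^{-3}$. The same holds for $v$.

If both sequences decay like $|s|^{-r}$, then $\hat g_s$ decays like $|s|^{-3r}$, and the same argument improves $r$ to $3r-2$. Two rounds give $r=19$. Finally, $|\hat w_s|\le C|\hat u_s\hat v_s|$. ∎

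Let $T$ be the bilinear map with $T(x_{a,b})=y_{a+b}$. Then
$$T(\tilde x)=q\,y_{a+b}+\beta(y_{a+b+k}+y_{a+b-k}).$$

**Lemma A.3.** *For $t\in[1/2,3/2]$ and small $\lambda$, there is a network with at most $Cp/\lambda$ nonzero neurons such that $\sigma^3\sum_jP_j\le C$ and*
$$\max_{\tilde x}|\bar f-tT|^2+\lambda\sigma^3\sum_j\delta_j\le C\lambda^{5/2}+o(1).$$

*Proof.* Take the neuron of Lemma A.2. Let $I=\lceil\lambda^{-1/8}\rceil$, and let $h,h'$ range over $\{\lfloor ip/I\rfloor:0\le i<I\}$. For each $g\in\mathbb Z_p^*$ and each common sign, form the neuron
$$u'_a=u_{ga+h},\qquad v'_b=\pm v_{gb+h'},\qquad w'_c=\pm w_{gc+h+h'}.$$
By (3), all $M=2(p-1)I^2$ of these have the same $P$ and $\Lambda$.

Averaging their outputs $w'(z^2+\nu)$ over the sign leaves a bilinear map. Averaging also over $g,h,h'$, its value at $x_{a,b}$ is
$$\frac{2p}{p-1}\sum_{s_1,s_2,s_3\ne0}\hat u_{s_1}\hat v_{s_2}\overline{\hat w_{s_3}}\,\psi(s_1-s_3)\,\psi(s_2-s_3)\,y_{(s_1a+s_2b)/s_3},$$
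where $\psi(s)=\mathbb E_h\omega^{sh}$.

The terms with $s_1=s_2=s_3$ sum to $(2+o(1))\Lambda y_{a+b}$. For $0<|s|<I$, we have $|\psi(s)|\le2\pi I/p$. So the other terms with all $|s_i|<I/2$ contribute $o(1)$. The remaining terms contribute $O(I^{-10})$ by Lemma A.2. These error bounds pass to $\tilde x$ by bilinearity.

Take $R=\lceil t/(2\Lambda\sigma^3M)\rceil$ copies of this family, and multiply every output weight by $\rho=t/(2\Lambda\sigma^3MR)$. Then $\sigma^3MR=O(1)$ and $0\le1-\rho\le C\lambda I^2$. Each neuron now has deficit $O((1-\rho)^2)$. The quantity in the lemma is at most $C(I^{-20}+\lambda^3I^4)+o(1)$, as claimed. ∎

For a function on $\mathbb Z_p^3$, let $\|\cdot\|_A$ be the sum of the absolute values of its Fourier coefficients. This norm is submultiplicative.

**Lemma A.4.** *Let $0<\tau<1$. For every neuron $(w,\theta)$, there is a $\theta^0$ with $\|\theta^0\|_4\le\|\theta\|_4$ whose preactivation $z_0$ satisfies*
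$$\|z_0^2\|_A\le C_\tau\|\theta\|^2,\qquad\mathbb E(z^2-z_0^2)^2\le C(\delta+\tau P).$$

*Proof.* The set $\Gamma=\{s:|\hat w_s|>\tau\|w\|\}$ has at most $\tau^{-2}$ elements. By the pigeonhole principle, the Bohr set
$$\mathcal B=\{h:|\omega^{sh}-1|\le\tau\text{ for all }s\in\Gamma\}$$
has density at least some $c_\tau>0$.

Let $\theta^0$ be the average of the translates of $\theta$ over $\mathcal B$. This multiplies the Fourier coefficients by numbers $\mu_s$ with $\sum|\mu_s|^2=p/|\mathcal B|$. Cauchy–Schwarz gives the bound on $\|z_0^2\|_A$. Convexity and translation invariance give $\|\theta^0\|_4\le\|\theta\|_4$ and $P(w,\theta^0)\le P(w,\theta)$.

Let $\theta^1=(\theta+\theta^0)/2$. Splitting the Fourier sum for $\Lambda$ into $\Gamma$ and its complement gives
$$|\Lambda(w,\theta^1)-\Lambda(w,\theta)|\le C\tau\|w\|\|\theta\|^2\le C\tau P .$$
Pointwise, $\frac12(z^4+z_0^4)-(\frac{z+z_0}2)^4\ge\frac38(z^2-z_0^2)^2$. The other terms of $P$ are convex in $\theta$. Therefore
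$$\tfrac38\,\mathbb E(z^2-z_0^2)^2\le P(w,\theta)-P(w,\theta^1)\le P(w,\theta)-\Lambda(w,\theta^1)/\kappa\le\delta+C\tau P.\qquad∎$$

### A.4 Proof of Theorem 4.1

We use Theorem 1 of [12]. Consider a nonnegative loss that is bounded and has bounded second derivative, and a class with worst-case Rademacher complexity $\mathcal R_n$. That theorem implies that, with probability $1-\epsilon$, every member has risk at most twice its empirical risk plus $C(\mathcal R_n^2\log^3n+\log(1/\epsilon)/n)$.

The real functions with $\|F\|_A\le1$ are bounded by one. They are convex combinations of sinusoids with $p^3$ possible frequencies, so $\mathcal R_n^2\le C(\log p)/n$. Apply the theorem to the squared loss with target zero, and rescale. With probability $1-p^{-10}$, for $n\ge p\log^5p$,
$$\mathbb EF^2\le2\,\mathbb E_nF^2+o(1/p)\,\|F\|_A^2\qquad\text{for all real }F.\tag{9}$$

**Step 1: small deficits.** Let
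$$t=t_*-\frac\lambda{4\kappa(q^2+2\beta^2)},\qquad r=y-tT(\tilde x).$$
Then $r=(1-tq)y_{a+b}-t\beta(y_{a+b+k}+y_{a+b-k})$.

Expand $\mathbb E\langle r,w\rangle z^2$. A term survives only if its output form is the sum of its two input forms, because the other terms contain an independent factor of mean zero. This gives
$$2\,\mathbb E\langle r,w\rangle z^2=4\big[(1-tq)q-2t\beta^2\big]\Lambda=\lambda\Lambda/\kappa .$$

Let $\xi_0=\mathbb E_n[r\nu]/\mathbb E_n\nu^2$. Since $\mathbb E[r\mid k]=0$, we have $\mathbb E|\mathbb E_n[r\nu]|^2\le C/n$. Hence $\sqrt p\,|\xi_0|=o(1)$ with probability $1-o(1)$.

The corrected residual $r'=r-\xi_0\nu$ satisfies $\mathbb E_n[r'\nu]=0$. By item 1 of Lemma A.1 and (6), uniformly over neurons,
$$2\,\mathbb E_n\langle r',w\rangle(z^2+\nu)=\lambda\Lambda/\kappa+o(1)P .$$
Substitute $y=tT+\xi_0\nu+r'$ into (2). Up to a constant independent of the weights,
$$J_\sigma=\mathbb E_n|\bar f-tT-\xi_0\nu|^2+\lambda\sigma^3\sum_j\delta_j+o(1)\,\sigma^3\sum_jP_j .\tag{10}$$

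By (2) and (6), $J_\sigma$ is coercive, so minimizers exist. Fix one. Comparing it with $W=0$ in (2) gives $\sigma^3\sum_jP_j\le2/\lambda$. Comparing it with the network of Lemma A.3 in (10) gives
$$\mathbb E_n|\bar f-tT|^2+\lambda\sigma^3\sum_j\delta_j\le C\lambda^{5/2}+o(1).\tag{11}$$

**Step 2: the output layer.** Let $e\in\mathbb R^p$ be a unit vector. Removing the $e$-component of every $w_j$ cannot decrease (2). Therefore
$$2\,\mathbb E_n[\nu^2]\,\sigma^6\sum_j\langle w_j,e\rangle^2\le\mathbb E_n\langle y,e\rangle^2\le2/p .$$
Since $2\mathbb E_n\nu^2\ge1$, this bounds the operator norm of the output layer. For all real numbers $\psi_j$,
$$\Big|\sigma^3\sum_jw_j\psi_j\Big|^2\le\frac2p\sum_j\psi_j^2=\frac{2\sigma^3}\lambda\sum_j\psi_j^2 .\tag{12}$$

Apply Lemma A.4 to every neuron with $\tau=\lambda^{5/2}$, and put $\Delta=\sigma^3\sum_jw_j(z_j^2-z_{j,0}^2)$. By item 1 of Lemma A.1, the empirical and true means of $(z_j^2-z_{j,0}^2)^2$ differ by $o(1)P_j$. So (11) and (12) give
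$$\mathbb E|\Delta|^2+\mathbb E_n|\Delta|^2\le\frac{C\sigma^3}\lambda\sum_j\big(\delta_j+(\tau+o(1))P_j\big)\le C\sqrt\lambda+o(1).\tag{13}$$

**Step 3: the smoothed network.** Let $\xi=\sigma^3\sum_jw_j$ and
$$G=\bar f-tT-\Delta=\sigma^3\sum_jw_jz_{j,0}^2+\xi\nu-tT .$$
We have $\sigma^3\sum_j|w_j|\|\theta_j\|^2\le C\sqrt p/\lambda$. Since $\mathbb E_n|\bar f|\le2$, it follows from (2) and (6) that $|\xi|\le C\sqrt p/\lambda$.

Also $\|\nu\|_A\le2$, and each coordinate of $T(\tilde x)$ has $A$-norm at most one. Lemma A.4 and the triangle inequality now give $\sum_c\|G_c\|_A^2\le C_\lambda p$.

Summing (9) over the coordinates yields $\mathbb E|G|^2\le2\,\mathbb E_n|G|^2+o(1)$. Together with (11) and (13), this gives
$$\mathbb E|\bar f(\tilde x)-tT(\tilde x)|^2\le C\sqrt\lambda+o(1).$$

**Step 4: clean inputs.** Each coordinate $Z$ of $\bar f-tT$ is a quadratic form in the input. The average of $x_{a+k,b-k}$ over $k$ is zero, so
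$$\mathbb E[Z(\tilde x)\mid a,b]=\big((1-\alpha)^2\,\mathrm{Id}+\alpha^2\Pi\big)Z(x_{a,b}),$$
where $\Pi$ is the orthogonal projection onto functions of $a+b$.

The two endpoints of the interpolation are exchangeable, so we may assume $\alpha\le1/2$. The operator above is then at least $\frac14\mathrm{Id}$. Hence $\mathbb EZ(x_{a,b})^2\le16\,\mathbb EZ(\tilde x)^2$. Since $|t-t_*|\le C\lambda$, the upper bound follows.

**The converse.** Given the hidden weights, every output coordinate solves a strictly convex ridge problem in (2) with the same features. Classes absent from the sample all have the same targets, so their outputs coincide.

Suppose there are $M\ge p-n$ such classes, with $M\geq1$. A test input from one of them incurs error at least $1-1/M$. Hence $\operatorname{err}\ge(M-1)/p\ge1-(n+1)/p$. If no class is absent, then $n\ge p$ and the bound is trivial. ∎

**Remark A.5 (full orbits).** The upper bound uses the sample only through four statistics being $o(1)$:

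- the normalized supremum in item 1 of Lemma A.1, which also controls the frequency of each value of a form;
- $p$ times the largest frequency of an event $\{k=0,\ell=c\}$, for an input form $\ell$;
- $\sqrt p\,|\mathbb E_n[r\nu]|$;
- $p\sup_{\|F\|_A\le1}(\mathbb EF^2-2\,\mathbb E_nF^2)$.

Each is a nonnegative convex function of the empirical measure. Each also has expectation $o(1)$. For the third, this follows from its second moment. The others are always $O(p)$, and they are $o(1)$ outside an event of probability $O(p^{-10})$.

Averaging the objective over all transformations replaces the empirical measure by its conditional expectation given the pairs $(a_i,b_i)$. By Jensen's and Markov's inequalities, all four statistics remain $o(1)$ with probability $1-o(1)$. The proof then applies unchanged. The converse also applies, because transformations preserve labels.
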